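# Nearly Minimax Matrix Completion under Arbitrary Sampling in Almost Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the prediction of a bounded $d_1\times d_2$ matrix of rank $r$ from $n$ noisy entries whose positions follow an arbitrary unknown distribution. With $d=d_1+d_2$, the minimax squared error is about $rd/n$, but the known tractable estimators guarantee only $\sqrt{rd/n}$. We show that nearly minimax prediction does not need exponential time. For every fixed $\delta>0$ and every rank up to $\exp\sqrt{\log d}$, we give an estimator with error $O(d^{1+\delta}/n)$ that runs in time $\exp\{(r\log d)^{O(\log\log d)}\}$. No incoherence, conditioning or randomness is assumed of the matrix. Whether polynomial time suffices is left open.

**Keywords:** matrix completion, distribution-free learning, fast rates, threshold rank.

## 1 Introduction

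Noisy matrix completion is a basic problem of high-dimensional learning, studied in [19], [4], [10], [15], [8] and [2], among many others. One observes
$$Y_l=B^*(X_l)+\xi_l,\qquad l=1,\dots,n,\tag{1.1}$$
where $B^*\in\mathbb R^{d_1\times d_2}$ has rank at most $r$, the positions $X_l$ are drawn from a distribution $\Pi$ on $[d_1]\times[d_2]$, and the $\xi_l$ are noises. Put $d=d_1+d_2$ and $\|B\|_\Pi^2=\mathbb E_{X\sim\Pi}B(X)^2$. In this section, the noise level and the bound on the entries are constants.

When $\Pi$ is comparable to the uniform distribution, nuclear norm penalization achieves
$$\|\hat B-B^*\|_\Pi^2\lesssim \frac{rd\log d}{n}\tag{1.2}$$
in polynomial time [10, 15, 8]. This is minimax optimal up to the logarithm.

For arbitrary $\Pi$, the standard tractable method is least squares over a max-norm ball [19, 4, 2]. Its guarantee is
$$\|\hat B-B^*\|_\Pi^2\lesssim\sqrt{\frac{rd}{n}}.\tag{1.3}$$
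The square root is not a statistical necessity. The pseudo-Bayesian estimator of [14] attains (1.2) for every $\Pi$, up to logarithms, but it integrates over all low rank matrices. How much computation does the fast rate require? For $n\le d^2$, we know of no earlier estimator that improves the exponent in (1.3) for all $\Pi$, even in time $\exp(d^{o(1)})$.

We prove that, for every fixed $\delta>0$,
$$\mathbb E\|\hat B-B^*\|_\Pi^2\lesssim\frac{d^{1+\delta}}{n}\quad\text{is attainable in time}\quad \exp\{(r\log d)^{O(\log\log d)}\}.\tag{1.4}$$

There are two obstacles.

The first is cancellation. The distribution $\Pi$ may charge only positions whose row and column factors are almost orthogonal. The observed entries are then far smaller than the norms that convex programs penalize. We remove cancellation by changing coordinates separately at each row and column. After a graph decomposition, each such change is determined by a short hint, and we enumerate the hints.

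The second is spikiness. The signal may be concentrated on a few unknown rows and columns, so the decomposition has to be made for a random walk weighted by the signal itself. The individual weights cannot in general be estimated. We show that the transition kernels of the walk can be.

Section 2 states the results, and Section 3 discusses earlier work. Section 4 presents a more general theorem and the lemmas behind it. The appendix contains the proofs.

## 2 Results

Throughout, $\delta\in(0,1]$ and $A\ge1$ are fixed, and $d$ is sufficiently large. Constants, including $C$ and those in asymptotic notation, depend only on $\delta$ and $A$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $d^{-\omega(1)}$. Write
$$T(d,r)=\exp\{(r\log d)^{C\log\log d}\}.$$
Time counts arithmetic operations on reals. Gaussian sampling and eigendecomposition are treated as polynomial-time primitives.

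### 2.1 Arbitrary sampling distributions

**Assumption 2.1.** In model (1.1):

1. $\operatorname{rank}B^*\le r\le\exp\sqrt{\log d}$, $\max_{i,j}|B^*_{ij}|\le a$, and $n\le d^A$.
2. The $X_l$ are i.i.d. from an arbitrary distribution $\Pi$.
3. The $\xi_l$ are i.i.d., centered, independent of the positions, and satisfy $\mathbb E\exp(\xi_l^2/\sigma^2)\le2$.

The numbers $r,a,\sigma$ are known. The distribution $\Pi$ and the law of the noise are unknown.

**Theorem 2.1.** Under Assumption 2.1, a randomized estimator computable in time $T(d,r)$ satisfies
$$\mathbb E\|\hat B-B^*\|_\Pi^2\le C\max(\sigma,a)^2\,\frac{d^{1+\delta}}n .$$

**Remark 2.1.** When $\sigma\asymp a$ and $n\ge rd$, every estimator has worst-case risk at least of order $\sigma^2rd/n$, already for uniform sampling [10]. Theorem 2.1 is therefore optimal up to a factor $d^\delta$. At $n=d^{1+\gamma}$ it gives error $d^{-\gamma+\delta}$, whereas (1.3) gives $d^{-\gamma/2+o(1)}$.

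**Remark 2.2.** The running time is $\exp(d^{o(1)})$, and for polylogarithmic rank it is $\exp\exp O((\log\log d)^2)$. It is not polynomial, and the estimator is not meant for practical use. The output need not have low rank. The proof also uses the fact that the noise has the same law at every position.

### 2.2 Arbitrary fixed designs

**Theorem 2.2.** Suppose that Assumption 2.1(1) holds, the positions are arbitrary and deterministic, and the noises are i.i.d. $N(0,\sigma^2)$. Suppose also that $\sigma$ is known and $a\le d^A\sigma$. Then an estimator computable in time $T(d,r)$ satisfies, w.o.p.,
$$\frac1n\sum_{l=1}^n\{\hat B(X_l)-B^*(X_l)\}^2\le\sigma^2\,\frac{d^{1+\delta}}n .$$

**Remark 2.3.** This bound is proportional to the noise variance and does not involve $a$. It remains informative when the sampled entries are polynomially smaller than the other entries.

## 3 Related works

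### 3.1 Non-uniform sampling

Fast rates were obtained in [15] for product distributions with regular marginals, and in [8] under a lower bound on the probability of every entry. Semi-random completion [3, 6] also requires every entry to be observed with some minimum probability. The design of optimal algorithms for more realistic sampling laws is raised in [5].

The max-norm ball has Rademacher complexity bounds that hold for every sample [19]. They lead to the guarantees of [4] and [2]. The rate in [2] is minimax for that ball, which is much larger than the class of bounded rank-$r$ matrices.

### 3.2 Computational limits

Under a conjecture on graph coloring, [11] shows that finding a constant-rank completion from an arbitrary pattern is hard. That result restricts the rank of the output, so it does not apply to our estimator.

### 3.3 Techniques

Decomposing a graph into parts with few large eigenvalues, and then enumerating an eigenspace, is the approach to Unique Games of [1] and [9]. See also [20]. We adapt it to matrix-valued edges and unobserved vertex weights. Our change of coordinates is an ellipsoidal analogue of the container method of [7].

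We also use Gaussian sample splitting [16], Maurey's sampling argument [17], randomized rounding [18], and the standard slow-rate inequality for nuclear norm penalization, as in [10]. The conversion of one noise law into another by signed kernels appears in [13].

## 4 Main theorem, key propositions and lemmas

### 4.1 Main theorem

Let $(V_1\cup V_2,E)$ be a bipartite graph with at most $d$ vertices. Each edge $e=ij$ carries a known matrix $C_{ij}\in\mathbb R^{r\times r}$, with the convention $C_{ji}=C_{ij}^\top$. Each vertex carries an unknown vector $x_v\in\mathbb R^r$. We observe
$$y\sim N(f,I_E),\qquad f_{ij}=x_i^\top C_{ij}x_j,\qquad \|x_v\|\le1,\quad\|C_e\|_{\rm F}\le d^A.\tag{4.1}$$

**Theorem 4.1.** In model (4.1) with $r\le\exp\sqrt{\log d}$, an estimator computable in time $T(d,r)$ satisfies $\|\hat f-f\|^2\le d^{1+\delta}$ w.o.p.

Subtracting any known vector from $f$ gives a model of the same form in dimension $r+1$. It is therefore enough to halve the error. A *copy* of $y$ means an independent draw from $N(f,I_E)$.

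**Proposition 4.1.** In model (4.1) with $r\le2\exp\sqrt{\log d}$, given $\lceil\log^4d\rceil$ copies of $y$, one can compute in time $T(d,r)$ a vector $\hat g$ such that, w.o.p.,
$$\|\hat g-f\|^2\le\tfrac12\max\{\|f\|^2,d^{1+\delta}\}.$$

### 4.2 Pieces

Set
$$N=d^{4A+3},\quad\alpha=\frac{\delta}{100(4A+3)},\quad\varepsilon=(r\log d)^{-2},\quad\lambda=\varepsilon^{1/\alpha},\quad t_0=1+\Big\lceil\frac{\log\log N}\alpha\Big\rceil .$$
Then $N^\alpha=d^{\delta/100}$ and $\lambda^{-t_0}=(r\log d)^{O(\log\log d)}=d^{o(1)}$.

**Definition 4.1.** A *piece* $\mathsf P$ consists of a nonempty set $F\subseteq E$, matrices $(C_e)_{e\in F}$, and positive numbers $\kappa,D,\bar m$. The matrices may differ from those in (4.1). The numbers $c_e=\|C_e\|_{\rm F}^2$ must be positive and within a factor $2$ of each other.

Let $V(F)$ be the set of endpoints of $F$. The *weights* and the *mass* of the piece are
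$$\nu_v=\kappa+\sum_{e\in F,\ e\ni v}f_e^2\quad(v\in V(F)),\qquad m=\sum_{v\in V(F)}\nu_v .$$
The piece is *valid* if
$$m\le\bar m\qquad\text{and}\qquad\sum_{j:\,vj\in F}c_{vj}\nu_j\le D\quad\text{for all }v.$$
A *witness* is a family $(x_v)$ with $\|x_v\|^2\le\nu_v$ and $x_i^\top C_{ij}x_j\in\{0,f_{ij}\}$ for all $ij\in F$. The *value* $\operatorname{val}(\mathsf P)$ is the maximum of $\sum_{ij\in F}(x_i^\top C_{ij}x_j)^2$ over all witnesses.

The algorithm knows a piece, but not its weights or its witnesses. The number $D$ measures the remaining cancellation, and the aim is to reduce it. Every piece that arises will satisfy
$$\kappa\ge d^{\delta/4},\qquad1\le D\le N^2,\qquad1\le\bar m\le N.\tag{4.2}$$
All lemmas assume (4.2) for their input.

**Definition 4.2.** Given a piece and matrices $C'_e$, an *$\Omega$-family* is a collection of pieces whose edge sets are disjoint subsets of $F$. Each member has matrices $\Omega C'_e$ and parameter $\kappa'=\kappa/\Omega$. Each vertex belongs to at most $\varepsilon\Omega$ members.

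For $F'\subseteq F$, put $k(i,j)=c_{ij}/D$ if $ij\in F'$, and $k(i,j)=0$ otherwise. The *kernels* of $F'$ are
$$k_1=k,\qquad k_{q+1}(i,j)=\sum_vk_q(i,v)\,\nu_v\,k(v,j).$$
Here $\nu$ always denotes the weights of the whole piece.

### 4.3 Splitting, shrinking and estimation

Each procedure below uses copies of $y$ that are independent of its input piece. It needs $O(t_0^2\log^2d)$ of them.

**Lemma 4.1 (splitting).** Given a piece with $\max_e c_e\le D$, a polynomial-time procedure either aborts or partitions $F$ into a remainder $F_t$ and the edge sets of $t-1$ families, where $t\le t_0$. The $s$-th family is an $\ell_s^{3\alpha}$-family with
$$C'_e=C_e,\qquad D'=\ell_s^{6\alpha}D,\qquad\bar m'=\bar m/\sqrt{\ell_s},$$
for some $\ell_s\in[4,\bar m]$.

If the piece is valid, then w.o.p. the procedure does not abort, all members are valid, and the kernels of $F_t$ satisfy $\max_vk_{2t}(v,v)\le\lambda^{-2}/m$.

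**Lemma 4.2 (shrinking).** Suppose also that $D>1/\lambda$ and that splitting did not abort. There is an explicit set $\mathcal H$ of *hints*, with $\log|\mathcal H|=(r\log d)^{O(\log\log d)}$. A polynomial-time procedure maps each hint to an $\varepsilon^{-2}$-family inside $F_t$, with $D'=\sqrt\lambda D$ and $\bar m'=\bar m$.

If the piece is valid, then w.o.p. some hint has the following two properties:

- All members of its family are valid.
- The values of the members of all $t$ families sum to at least $\operatorname{val}(\mathsf P)-(t_0+15r)\varepsilon m$.

**Lemma 4.3 (estimation).** Given a piece with $D\le1/\lambda$, nuclear norm penalized least squares computes in polynomial time a vector $g\in\mathbb R^F$. If the piece is valid, then w.o.p.
$$\sum_{e\in F}(g_e-f_e)^2\le\sum_{e\in F}f_e^2-\operatorname{val}(\mathsf P)+3\varepsilon m .$$

**Remark 4.1.** The factor $\Omega$ measures how often a vertex is reused. It equals $(\bar m/\bar m')^{6\alpha}$ in Lemma 4.1 and $(D/D')^{4\alpha}$ in Lemma 4.2. These factors telescope along the recursion, which is why the total statistical loss is only $d^\delta$.

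## References

[1] S. Arora, B. Barak and D. Steurer. Subexponential algorithms for Unique Games and related problems. *J. ACM*, 2015.

[2] T. T. Cai and W.-X. Zhou. Matrix completion via max-norm constrained optimization. *Electron. J. Statist.*, 2016.

[3] Y. Cheng and R. Ge. Non-convex matrix completion against a semi-random adversary. *COLT*, 2018.

[4] R. Foygel and N. Srebro. Concentration-based guarantees for low-rank matrix reconstruction. *COLT*, 2011.

[5] P. Jain and P. Netrapalli. Fast exact matrix completion with finite samples. *COLT*, 2015.

[6] J. Kelner, J. Li, A. Liu, A. Sidford and K. Tian. Semi-random matrix completion via flow-based adaptive reweighting. *NeurIPS*, 2024.

[7] D. Kleitman and K. Winston. On the number of graphs without 4-cycles. *Discrete Math.*, 1982.

[8] O. Klopp. Noisy low-rank matrix completion with general sampling distribution. *Bernoulli*, 2014.

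[9] A. Kolla. Spectral algorithms for Unique Games. *Comput. Complexity*, 2011.

[10] V. Koltchinskii, K. Lounici and A. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.*, 2011.

[11] M. Hardt, R. Meka, P. Raghavendra and B. Weitz. Computational limits for matrix completion. *COLT*, 2014.

[12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[13] M. Lou, G. Bresler and A. Pananjady. Computationally efficient reductions between some statistical models. arXiv preprint, 2024.

[14] T. T. Mai and P. Alquier. A Bayesian approach for noisy matrix completion: optimal rate under general sampling distribution. *Electron. J. Statist.*, 2015.

[15] S. Negahban and M. Wainwright. Restricted strong convexity and weighted matrix completion: optimal bounds with noise. *JMLR*, 2012.

[16] A. Nemirovski. *Topics in Non-Parametric Statistics*. Saint-Flour lecture notes, 2000.

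[17] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

[18] P. Raghavan and C. Thompson. Randomized rounding. *Combinatorica*, 1987.

[19] N. Srebro and A. Shraibman. Rank, trace-norm and max-norm. *COLT*, 2005.

[20] D. Steurer. *On the Complexity of Unique Games and Graph Expansion*. PhD thesis, Princeton University, 2010.

# Appendix

## A Structure of the appendix

Section B collects facts that do not involve the noise. Section C shows how to compute with the unobserved weights. Section D proves Lemmas 4.1–4.3, and Section E combines them into Proposition 4.1 and Theorem 4.1. Section F derives the theorems of Section 2.

## B Deterministic arguments

### B.1 Kernels

Fix a valid piece and $F'\subseteq F$. Norms and inner products of functions on $V(F)$ are those of $L^2(\nu)$. For matrix values we use the Frobenius inner product.

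The kernels are symmetric and nonnegative, and deleting edges cannot increase them. By validity and by their definition,
$$\sum_jk_q(i,j)\nu_j\le1,\qquad k_{p+q}(i,j)=\langle k_p(i,\cdot),k_q(j,\cdot)\rangle.\tag{B.1}$$
The Cauchy–Schwarz inequality and (B.1) give
$$\max_{i,j}k_q(i,j)\le\max_vk_{2p}(v,v)\qquad\text{for }q\ge2p.\tag{B.2}$$

On functions whose values are symmetric $r\times r$ matrices, define
$$(\mathcal TZ)(i)=D^{-1}\sum_{j:\,ij\in F'}\nu_j\,C_{ij}Z(j)C_{ij}^\top .$$
This operator is self-adjoint because $C_{ji}=C_{ij}^\top$. Write
$$(\mathcal T^qZ)(i)=\sum_j\nu_j\,\mathcal K_q(i,j)Z(j),$$
where $\mathcal K_q(i,j)$ is a linear map on symmetric matrices. Its operator norm is at most $k_q(i,j)$. Schur's test and (B.1) then give $\|\mathcal T\|\le1$.

### B.2 Scales

For a piece with $b:=\max_{e\in F}c_e/D\le1$, define
$$\ell_1=\max\{1,b\bar m\},\qquad\ell_{s+1}=\ell_s^{1-\alpha},\qquad b_s=b\,\ell_s/\ell_1 .$$
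Let $t$ be the first index with $\ell_t\le\lambda^{-2}$. Since $\ell_1\le N$, we have $t\le t_0$. Moreover $b_t\le\lambda^{-2}/\bar m$. For $s<t$, we have $b_s=\ell_s/\bar m$ and $\lambda^{-2}<\ell_s\le\bar m$.

We say that $F'$ has *level $s$* if its kernels satisfy $k_{2p}(v,v)\le b_p$ for all $v$ and all $p\le s$. In a valid piece, $F$ has level $1$, by $k\le b$ and (B.1).

**Lemma B.1.** If positive integers $p_0,\dots,p_h$ satisfy $\sum_l(p_l-1)\ge s-1-2h$, then
$$\prod_{l=0}^hb_{p_l}\le b_s\,(b\,\ell_1^{2\alpha})^h .$$

*Proof.* We have $b_p=b\,e^{-\chi(p-1)}$, where $\chi(u)=\{1-(1-\alpha)^u\}\log\ell_1$. The function $\chi$ is nondecreasing, concave and zero at $0$, so it is subadditive. Hence
$$\chi(s-1)\le\sum_l\chi(p_l-1)+2h\chi(1).$$
The claim follows from $\chi(1)=\alpha\log\ell_1$. ∎

### B.3 Passing to a family

**Lemma B.2.** Consider an $\Omega$-family with matrices $\Omega C'_e$, and let $F'$ be the union of its edge sets. If $x_i'^\top C'_{ij}x'_j\in\{0,f_{ij}\}$ on $F'$, then the values of the members sum to at least
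$$\sum_{ij\in F'}(x_i'^\top C'_{ij}x'_j)^2-\varepsilon\sum_v\|x'_v\|^2 .$$

*Proof.* Take a member with weights $\nu'$. Assign to $v$ the vector $x'_v/\sqrt\Omega$ if $\|x'_v\|^2\le\Omega\nu'_v$, and the zero vector otherwise. This is a witness.

Assigning zero to $v$ loses at most $\nu'_v<\|x'_v\|^2/\Omega$. Each vertex belongs to at most $\varepsilon\Omega$ members, which gives the claim. ∎

## C Tools for computing with unobserved weights

Fix a valid piece. From one copy of $y$, form
$$\hat\nu_v=\kappa+\sum_{e\in F,\ e\ni v}(y_e^2-1).$$
This is unbiased for $\nu_v$. Vertices on the same side of the graph have independent estimates, since they share no edge.

Validity gives $\deg_F(v)\cdot(b/2)\cdot\kappa\le1$. As $\nu_v\ge1$,
$$\operatorname{Var}\hat\nu_v=\sum_{e\in F,\ e\ni v}(2+4f_e^2)\le6\deg_F(v)\,\nu_v\le\tau\nu_v,\qquad\tau:=\frac{12}{b\kappa}.\tag{C.1}$$

We repeat every scalar estimate $\lceil\log^2d\rceil$ times independently and take the median. If the estimate is unbiased with variance at most $\Sigma$, the median has error at most $2\sqrt\Sigma$ w.o.p. This follows from the inequalities of Chebyshev and Hoeffding.

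**Lemma C.1.** For a vertex $v$ and known numbers $w_j$ with $|w_j|\le k(v,j)$, the sum $\sum_jw_j\nu_j$ can be estimated within $7/\sqrt\kappa$ w.o.p.

*Proof.* The neighbors of $v$ lie on one side. Hence the variance of $\sum_jw_j\hat\nu_j$ is at most $\tau\sum_jk(v,j)^2\nu_j\le\tau b=12/\kappa$. ∎

**Lemma C.2.** Let $\eta=d^{-\delta/5}$, and let $F'$ have level $s\le t$. In polynomial time one can compute estimates that w.o.p. have the following properties.

1. For all $i,j$, we have $|\hat k_{2s+1}(i,j)-k_{2s+1}(i,j)|\le\sqrt\eta\,b_s$.
2. For $q\in\{s,s+1\}$ and all $i$, we have $\sum_j\nu_j|\hat k_q(i,j)-k_q(i,j)|^2\le\eta b_s$. The same holds when $j$ is fixed and the sum, with weights $\nu_i$, is over $i$.
3. Statement 2 also holds for an estimate $\hat{\mathcal K}_q$ of $\mathcal K_q$, with errors measured in operator norm.

*Proof.* Both $k_q(i,j)$ and $\mathcal K_q(i,j)$ are sums over walks, with a factor $\nu$ at each of the $q-1$ interior positions. Replace the factor at position $p$ by $\hat\nu^{(p)}=\nu+\zeta^{(p)}$, using a different copy of $y$ for each position. The resulting sums are computed by matrix multiplication.

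Expand these sums in the variables $\zeta$. The constant term is the true kernel. For fixed $i$, all vertices that can occupy a given position lie on one side of the graph. The nonconstant monomials that occur are therefore centered and pairwise orthogonal. By (C.1), each scalar coordinate in an orthonormal basis has variance at most
$$\Sigma_q(i,j)=\sum_{h\ge1}\tau^h\sum_{q_0+\dots+q_h=q}\ \sum_{v_1,\dots,v_h}k_{q_0}(i,v_1)^2\,\nu_{v_1}\,k_{q_1}(v_1,v_2)^2\cdots\nu_{v_h}\,k_{q_h}(v_h,j)^2 .$$
Here the $q_l$ are positive integers, so there are at most $q^h$ compositions for each $h$. The function $\Sigma_q$ is symmetric.

Let $q\in\{s,s+1\}$. Every $q_l$ is at most $s$, so
$$\sum_w\nu_wk_{q_l}(v,w)^2=k_{2q_l}(v,v)\le b_{q_l}.$$
Also $\sum_l(q_l-1)\ge s-1-h$. Summing over the vertices from right to left and applying Lemma B.1, we get
$$\sum_j\nu_j\Sigma_q(i,j)\le b_s\sum_{h\ge1}\big(12q\,\ell_1^{2\alpha}/\kappa\big)^h .$$

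Now let $q=2s+1$, and put $p_l=\max\{1,\lfloor q_l/2\rfloor\}\le s$. By (B.2) and $k\le b_1$, we have $k_{q_l}\le b_{p_l}$ everywhere. Since $h\ge1$,
$$\sum_l(p_l-1)\ge s-\tfrac32(h+1)\ge s-1-2h.$$
Bound one factor of each square by $b_{p_l}$. The remaining sum over vertices equals $k_q(i,j)$, which is at most $b_s$. Lemma B.1 gives
$$\Sigma_q(i,j)\le b_s^2\sum_{h\ge1}\big(12q\,\ell_1^{2\alpha}/\kappa\big)^h .$$

We have $\ell_1^{2\alpha}\le d^{\delta/50}$, $\kappa\ge d^{\delta/4}$ and $q=O(\log\log d)$. Both series are therefore at most $d^{-0.23\delta+o(1)}\le\eta/(4r^4)$. Taking coordinatewise medians finishes the proof, because $\mathcal K_q(i,j)$ has at most $r^4$ coordinates. ∎

## D Proofs of Lemmas 4.1–4.3

Every application of Lemma C.1 or C.2 uses new copies of $y$.

### D.1 Proof of Lemma 4.1

**The procedure.** Start with $F_1=F$. For $s=1,\dots,t-1$, put $\theta=\ell_s^\alpha$, so that $\varepsilon^{-2}\le\theta\le d^{\delta/100}$ and $b_{s+1}=b_s/\theta$. Compute the estimates of Lemma C.2 for $F_s$.

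*Mark* the edge $ij\in F_s$, with $i\in V_1$, if $\hat k_{2s+1}(i,j)\ge3b_s/(4\theta)$. Let $F_{s+1}$ consist of the unmarked edges.

Write
$$\phi_v=k_s(v,\cdot)\quad(v\in V_1),\qquad\phi_v=k_{s+1}(v,\cdot)\quad(v\in V_2),$$
and let $\hat\phi_v$ be the corresponding estimates. With $h_0=b_s/(8\theta)$, a *ball* is a set
$$S(w,h)=\{v:\hat\phi_v(w)\ge h\},\qquad w\in V(F),\quad h\ge h_0 .$$
There are at most $d^2$ distinct nonempty balls. Use linear programming to find numbers $z_S\ge0$ such that
$$\sum_{S\ni i,j}z_S\ge1\ \text{ for each marked }ij,\qquad\sum_{S\ni v}z_S\le512\theta^2\ \text{ for each }v.\tag{D.1}$$

Keep each ball independently with probability $\min\{1,z_S\log^{3/2}d\}$. Assign each marked edge to one kept ball that contains both endpoints. The nonempty classes form the $s$-th family, with $\Omega=\theta^3$ and the parameters stated in the lemma.

Abort if (D.1) is infeasible, if a marked edge is uncovered, or if a vertex lies in more than $\varepsilon\theta^3$ kept balls.

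Now assume that the piece is valid. Suppose inductively that $F_s$ has level $s$ and that the conclusions of Lemma C.2 hold.

**The level increases.** Since $\sqrt\eta\le1/(4\theta)$, marked edges satisfy $k_{2s+1}\ge b_s/(2\theta)$, and unmarked edges satisfy $k_{2s+1}\le b_{s+1}$. The kernels $k'$ of $F_{s+1}$ therefore obey
$$k'_{2s+2}(v,v)\le\sum_jk'(v,j)\,\nu_j\,k_{2s+1}(j,v)\le b_{s+1}.$$
Thus $F_{s+1}$ has level $s+1$. At the end, $F_t$ has level $t$, and $b_t\le\lambda^{-2}/m$.

**The linear program is feasible.** We have $\|\phi_v\|_1\le1$ and $\|\phi_v\|_2^2\le b_s$. For $u,u'\ge0$,
$$(u-h_0)_+(u'-h_0)_+\ge uu'-h_0(u+u').$$
Hence every marked edge satisfies
$$\langle(\phi_i-h_0)_+,(\phi_j-h_0)_+\rangle\ge k_{2s+1}(i,j)-2h_0\ge\frac{b_s}{4\theta}.$$

Let $\psi_v=(\hat\phi_v-h_0)_+$. It is within $\sqrt{\eta b_s}$ of $(\phi_v-h_0)_+$ in $L^2(\nu)$. So $\|\psi_v\|_2^2\le2b_s$, and on marked edges
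$$\langle\psi_i,\psi_j\rangle\ge\frac{b_s}{4\theta}-3\sqrt\eta\,b_s\ge\frac{b_s}{8\theta}.$$
Write $\psi_i\psi_j$ as the product of the pointwise minimum and maximum. The Cauchy–Schwarz inequality gives
$$\|\min(\psi_i,\psi_j)\|_2^2\ge\frac{\langle\psi_i,\psi_j\rangle^2}{\|\psi_i\|_2^2+\|\psi_j\|_2^2}\ge\frac{b_s}{256\theta^2}.$$

Give the ball $S(w,h)$ the weight $2(h-h_0)\nu_w\,dh$. The balls containing $v$ then have total weight $\|\psi_v\|_2^2$. Those containing both $i$ and $j$ have total weight $\|\min(\psi_i,\psi_j)\|_2^2$. Multiplying these weights by $256\theta^2/b_s$ gives a solution of (D.1).

**Rounding succeeds.** A marked edge is uncovered with probability at most $\exp(-\log^{3/2}d)$. By the Chernoff bound, w.o.p. each vertex lies in at most $\theta^2\log^2d\le\varepsilon\theta^3$ kept balls.

**The members are valid.** For each $w$,
$$\sum_v\nu_v\phi_v(w)\le2,\qquad\sum_v\nu_v|\hat\phi_v(w)-\phi_v(w)|^2\le2\eta b_s.$$
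A vertex in $S(w,h)$ has either $\phi_v(w)\ge h_0/2$ or $|\hat\phi_v(w)-\phi_v(w)|\ge h_0/2$. By Markov's inequality, the $\nu$-mass of a ball is at most
$$\frac{32\theta}{b_s}+\frac{512\eta\theta^2}{b_s}\le\frac{33\,\theta\,\bar m}{\ell_s}\le\frac{\bar m}{\sqrt{\ell_s}}.$$
A member has weights $\nu'\le\nu$, so it satisfies the mass condition. Its squared matrix norms are $\Omega^2c_e$, so it satisfies the other condition with $D'=\Omega^2D$. ∎

### D.2 Proof of Lemma 4.2

All sums over edges in this proof are over $F_t$. For the analysis, assume that the piece is valid and that splitting succeeded. Fix a witness $x$ attaining the value. Put
$$U(v)=\frac{x_vx_v^\top}{\nu_v},\qquad W=\mathcal TU,\qquad\text{so that}\qquad W(i)=D^{-1}\sum_jC_{ij}x_jx_j^\top C_{ij}^\top\succeq0 .$$
Then $\|U\|^2\le m$. Since $x$ is a witness,
$$x_i^\top W(i)x_i=D^{-1}\sum_j(x_i^\top C_{ij}x_j)^2\le\nu_i/D\le\lambda\nu_i.\tag{D.2}$$

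**Step 1: a short description of $W$.** Compute $\hat{\mathcal K}_t$ by Lemma C.2, and let $M=\lceil\lambda^{-2t_0-3}\rceil$.

A hint consists of vertices $j_1,\dots,j_M$ and symmetric matrices $H_1,\dots,H_M$ with entries in $d^{-1}\mathbb Z\cap[-N^2,N^2]$. Thus $\log|\mathcal H|=O(Mr^2\log d)$. Given a hint, let $\hat W(i)$ be the projection of
$$\sum_{l=1}^M\hat{\mathcal K}_t(i,j_l)H_l$$
onto the positive semidefinite cone. We claim that some hint gives
$$\|\hat W-W\|\le4\lambda\sqrt m.\tag{D.3}$$
Projection cannot increase this error. It therefore suffices to make four approximations, each with error at most $\lambda\sqrt m$.

*(a) Spectral truncation.* Expand $U$ in eigenvectors of $\mathcal T$. Discard the components whose eigenvalue $\mu$ has $|\mu|<\lambda$, and multiply the others by $\mu^{1-t}$. The result $Z$ satisfies
$$\|\mathcal T^tZ-W\|\le\lambda\sqrt m,\qquad\|Z\|\le\lambda^{1-t}\sqrt m .$$

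*(b) Estimation of the kernel.* Let $R(i)=\sum_j\nu_j\hat{\mathcal K}_t(i,j)Z(j)$. By the Cauchy–Schwarz inequality and $mb_t\le\lambda^{-2}$,
$$\|R-\mathcal T^tZ\|^2\le m\,\eta\,b_t\|Z\|^2\le\eta\lambda^{-2t}m\le\lambda^2m .$$

*(c) Sampling.* Draw $j_1,\dots,j_M$ independently from $\nu/m$, and put $H_l=(m/M)Z(j_l)$. The resulting sum is unbiased for $R$. For every $j$,
$$\sum_i\nu_i\|\hat{\mathcal K}_t(i,j)\|^2\le(1+\sqrt\eta)^2b_t\le2b_t .$$
The mean squared error is therefore at most $2mb_t\|Z\|^2/M\le\lambda^2m$. Fix an outcome that achieves this bound.

*(d) Rounding.* Since $\nu_j\ge1$, we have $\|H_l\|_{\rm F}\le m^{3/2}\le N^{3/2}$. Rounding the entries to the grid changes the sum by at most $M(r/d)\sqrt{2b_t}\le\lambda\sqrt m$.

This proves (D.3). Fix such a hint for the rest of the analysis. It is independent of the copies used below.

**Step 2: new coordinates.** For $i\in V_1$, let
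$$P_i=(I+\hat W(i)/\lambda)^{-1},\qquad x'_i=P_i^{-1/2}x_i .$$
By (D.2),
$$\|x'_i\|^2\le\nu_i\big\{2+\|\hat W(i)-W(i)\|_{\rm F}/\lambda\big\}.$$
By (D.3), $\sum_i\nu_i\|\hat W(i)-W(i)\|_{\rm F}\le4\lambda m$. Hence
$$\sum_{i\in V_1}\|x'_i\|^2\le6m.\tag{D.4}$$

For $j\in V_2$, let
$$G(j)=D^{-1}\sum_i\nu_i\,C_{ji}P_iC_{ij}\succeq0 .$$
Apply Lemma C.1 to each entry and project onto the positive semidefinite cone. This yields $\hat G(j)\succeq0$ with $\|\hat G(j)-G(j)\|_{\rm F}\le7r/\sqrt\kappa\le\lambda$. Let
$$Q_j=(I+\hat G(j)/\lambda)^{-1},\qquad x'_j=Q_j^{-1/2}x_j .$$
Since $\langle P_i,\hat W(i)\rangle\le r\lambda$ and $\|P_i\|_{\rm F}\le\sqrt r$,
$$\sum_{j\in V_2}x_j^\top G(j)x_j=\sum_{i\in V_1}\nu_i\langle P_i,W(i)\rangle\le5r\lambda m .$$
It follows that
$$\sum_{j\in V_2}\|x'_j\|^2\le m+5rm+m\le7rm.\tag{D.5}$$

The algorithm computes $C'_{ij}=P_i^{1/2}C_{ij}Q_j^{1/2}$ and $c'_{ij}=\|C'_{ij}\|_{\rm F}^2\le c_{ij}$. By construction,
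$$x_i'^\top C'_{ij}x'_j=x_i^\top C_{ij}x_j .$$

**Step 3: smaller degrees.** Every $j\in V_2$ satisfies
$$D^{-1}\sum_i\nu_ic'_{ij}=\langle Q_j,G(j)\rangle\le r\lambda+\sqrt r\,\lambda\le2r\lambda.\tag{D.6}$$
For $i\in V_1$, put $\Delta_i=D^{-1}\sum_jc'_{ij}\nu_j$. By (D.6), $\sum_i\nu_i\Delta_i\le2r\lambda m$.

Estimate each $\Delta_i$ within $\lambda$ by Lemma C.1. If the estimate exceeds $2\lambda/\varepsilon$, delete all edges at $i$. Such vertices have $\Delta_i>\lambda/\varepsilon$, so their total weight is at most $2r\varepsilon m$. The deletion therefore removes at most $2r\varepsilon m$ from $\sum(x_i^\top C_{ij}x_j)^2$. Afterwards, every vertex $v$ satisfies
$$\sum_jc'_{vj}\nu_j\le3\lambda D/\varepsilon .$$

**Step 4: the family.** Delete also the edges with $c'_e<N^{-2}$. By (D.4) and (D.5), this removes at most $42rm^2/N^2\le\varepsilon m$.

The remaining $c'_e$ lie in $[N^{-2},N^2]$. Group the edges dyadically by $c'_e$. There are $O(\log d)\le1/\varepsilon$ groups, so for every hint they form an $\Omega$-family with $\Omega=\varepsilon^{-2}$.

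For our hint, the members are valid, because their weights are at most $\nu$ and
$$\Omega^2\cdot3\lambda D/\varepsilon=3\lambda\varepsilon^{-5}D\le\sqrt\lambda D .$$

Finally, apply Lemma B.2 to this family with $x'$, and to the $t-1$ splitting families with $x$. Including the deletions, the total loss of value is at most
$$13r\varepsilon m+(t-1)\varepsilon m+2r\varepsilon m+\varepsilon m\le(t_0+15r)\varepsilon m.\qquad∎$$

### D.3 Proof of Lemma 4.3

Let $\Theta$ range over block matrices with $r\times r$ blocks $\Theta_{ij}$, indexed by the two sides of $V(F)$. Compute a matrix $\hat\Theta$ that minimizes, up to an additive error $\varepsilon$, the convex function
$$\sum_{ij\in F}\big(y_{ij}-\langle C_{ij},\Theta_{ij}\rangle\big)^2+2\varepsilon\|\Theta\|_* .$$
Put $g_{ij}=\langle C_{ij},\hat\Theta_{ij}\rangle$.

Let $\Xi$ have blocks $(y_{ij}-f_{ij})C_{ij}$ on $F$ and zero blocks elsewhere. We use the following bound from [12]. For fixed $p_1\times p_2$ matrices $A_l$ and independent standard Gaussians $\gamma_l$,
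$$\mathbb P\Big(\Big\|\sum_l\gamma_lA_l\Big\|_{\rm op}\ge u\Big)\le(p_1+p_2)\,e^{-u^2/(2v)},\qquad v=\max\Big\{\Big\|\sum_lA_lA_l^\top\Big\|_{\rm op},\Big\|\sum_lA_l^\top A_l\Big\|_{\rm op}\Big\}.$$
For $\Xi$, we have
$$v\le\max_{w\in V(F)}\sum_jc_{wj}\le D/\kappa\le d^{-\delta/4+o(1)}.$$
Thus $\|\Xi\|_{\rm op}\le\varepsilon$ w.o.p.

Take an optimal witness and put $\Theta^*_{ij}=x_ix_j^\top$. This matrix has rank at most one, and $\|\Theta^*\|_*\le m/2$. Its squared prediction error is $\sum_Ff_e^2-\operatorname{val}(\mathsf P)$. Comparing the objective at $\hat\Theta$ and $\Theta^*$ shows that the error of $g$ exceeds this by at most
$$2\langle\Xi,\hat\Theta-\Theta^*\rangle+2\varepsilon\big(\|\Theta^*\|_*-\|\hat\Theta\|_*\big)+\varepsilon\le4\varepsilon\|\Theta^*\|_*+\varepsilon\le3\varepsilon m.\qquad∎$$

## E Proofs of Proposition 4.1 and Theorem 4.1

### E.1 Proof of Proposition 4.1

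Let $\mathcal E=\max\{\|f\|^2,d^{1+\delta}\}$. The proof has four steps.

**I. The search tree.** Discard the edges with $c_e<N^{-2}$, which contribute at most $1$ to $\|f\|^2$. Group the others dyadically by $c_e$. This gives $O(\log d)$ *root* pieces, to which we assign $\kappa=d^{\delta/2}$ and $D=\bar m=N$.

The roots are valid, since their masses are at most $3d^{2A+2}$ and $c_e\le d^{2A}$. The vectors in (4.1) are witnesses. Hence the values of the roots sum to at least $\|f\|^2-1$.

A piece with $D\le1/\lambda$ is a *leaf*, and we apply Lemma 4.3 to it. Any other piece is abandoned if $\max_ec_e>D$ or if splitting aborts. Otherwise its children are the members of its splitting families and of its shrinking families for all hints. Different depths use different copies of $y$.

Consider any path from a root, whether or not its pieces are valid.

- A splitting step divides $\bar m$ by at least $2$ and leaves $\bar m\ge1$. The product of the factors $\Omega$ over all splitting steps is at most $N^{6\alpha}$. Together these steps multiply $D$ by at most $N^{12\alpha}\le N$.
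- A shrinking step divides $D$ by $\lambda^{-1/2}\ge2$ and leaves $D\ge1$. The product of these divisors is therefore at most $N^2$. The product of the corresponding factors $\Omega$ is at most $N^{8\alpha}$.

Hence $\kappa\ge d^{\delta/2}N^{-14\alpha}\ge d^{\delta/4}$, and (4.2) holds by induction. The depth is $O(\log d)$, so $\lceil\log^4d\rceil$ copies suffice, with one left over. Each node has at most $d^2(1+|\mathcal H|)$ children. The whole tree is built in time $T(d,r)$.

**II. Selections.** A *selection* starts from all roots. At each internal node that it reaches, it chooses one hint, and it continues to the splitting children and to the children of that hint. Its pieces at any one depth are edge-disjoint, and so are its leaves.

A selection defines a vector $g\in\mathbb R^E$, equal to the leaf estimates on its leaves and zero elsewhere. Let $\mathcal G$ be the set of these vectors.

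Call $\kappa|V(F)|$ the *floor* of a piece. By Definition 4.2, the floors in a family sum to at most $\varepsilon$ times the floor of the parent. A selected node has at most $t_0\le1/(2\varepsilon)$ selected families. Thus the floors in an entire selection sum to $O(d^{1+\delta/2}\log d)$.

This has two consequences. First, the masses in a selection sum to $O(\mathcal E\log d)$. Second, every floor is at least $1$, so a selection has $O(d^{1+\delta/2}\log d)$ nodes. Therefore
$$\log|\mathcal G|\le d^{1+\delta/2+o(1)}=o(\mathcal E).\tag{E.1}$$

**III. One selection is accurate.** Starting from the roots, choose at each node a hint supplied by Lemma 4.2. Each selected piece is determined by $f$ and the randomness used at smaller depths. Lemmas 4.1–4.3 therefore apply conditionally. There are polynomially many selected nodes, so w.o.p. all the conclusions hold together.

Let $g^*$ be the resulting vector. Add the losses in Lemma 4.2 over the internal nodes, and the bounds of Lemma 4.3 over the leaves. This gives
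$$\|g^*-f\|^2\le1+O\big((t_0+r)\,\varepsilon\,\mathcal E\log d\big)=o(\mathcal E).\tag{E.2}$$

**IV. Validation.** With the unused copy $y$, let $\hat g$ minimize $\|y-g\|^2$ over $\mathcal G$. The objective is additive over edges, so one bottom-up pass through the tree computes $\hat g$.

Put $u=\sqrt{2\log|\mathcal G|}+\log d$. Conditionally on the tree, w.o.p.
$$\langle y-f,g-g^*\rangle\le u\|g-g^*\|\qquad\text{for all }g\in\mathcal G .$$
On this event,
$$\|\hat g-f\|^2\le\|g^*-f\|^2+2u\big(\|\hat g-f\|+\|g^*-f\|\big),$$
so $\|\hat g-f\|\le\|g^*-f\|+2u$. By (E.1) and (E.2), $\|\hat g-f\|^2\le\mathcal E/2$. ∎

### E.2 Proof of Theorem 4.1

Let $L=\lceil\log^6d\rceil$. Draw $w_1,\dots,w_L$ independently from $N(0,I_E)$, and let $\bar w$ be their average. The vectors
$$y/\sqrt L+w_l-\bar w,\qquad l=1,\dots,L,$$
are jointly Gaussian, with identity covariances and zero cross-covariances. They are thus independent copies for the signal $f'=f/\sqrt L$, which follows model (4.1) with matrices $C_e/\sqrt L$.

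Start with $g=0$. For any current estimate $g\in[-d^A,d^A]^E$,
$$f'_{ij}-g_{ij}=\tilde x_i^\top\begin{pmatrix}2C_{ij}/\sqrt L&0\\0&-2g_{ij}\end{pmatrix}\tilde x_j,\qquad\tilde x_v=\frac1{\sqrt2}\begin{pmatrix}x_v\\1\end{pmatrix}.$$
This is model (4.1) with $r+1$ and $A+1$ in place of $r$ and $A$.

Subtract $g$ from a batch of unused copies, and apply Proposition 4.1 with $\delta/2$ in place of $\delta$. Add the output to $g$. Then clip to $[-d^A,d^A]$, which cannot increase the error.

The initial squared error is at most $d^{2A+2}$. After $O(\log d)$ rounds, w.o.p. $\|g-f'\|^2\le d^{1+\delta/2}$. The estimator $\hat f=\sqrt L\,g$ has squared error at most $Ld^{1+\delta/2}\le d^{1+\delta}$. ∎

## F Proofs of Theorems 2.1 and 2.2

### F.1 Proof of Theorem 2.2

Let $E$ be the set of observed positions. Suppose that position $e$ is observed $n_e$ times, with average response $\bar Y_e$. The variables $y_e=\sqrt{n_e}\,\bar Y_e/\sigma$ are independent Gaussians with unit variance and means $f_e=\sqrt{n_e}\,B^*_e/\sigma$.

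Since $\|B^*\|_{\rm op}\le ad$, the singular value decomposition gives $B^*_{ij}=ad\,x_i^\top x_j$ with $x_v\in\mathbb R^r$ and $\|x_v\|\le1$. So (4.1) holds with
$$C_e=(ad\sqrt{n_e}/\sigma)I_r,\qquad\|C_e\|_{\rm F}\le d^{2A+2}.$$
Apply Theorem 4.1. Put $\hat B_e=\sigma\hat f_e/\sqrt{n_e}$ on $E$, and zero elsewhere. ∎

### F.2 Proof of Theorem 2.1

Rescale so that $\max(\sigma,a)=1$. All estimates are clipped to $[-1,1]$. We may assume $n\ge2$.

**Step 1: Gaussian noise of known variance $\rho^2\ge1$.** Suppose first that an extra observation $(X_0,Y_0)$ is available, and run the estimator of Theorem 2.2 on all $n+1$ observations. That estimator does not depend on their order. By exchangeability and boundedness,
$$\mathbb E\{\hat B(X_0)-B^*(X_0)\}^2\le C\rho^2d^{1+\delta}/n .$$

Now replace $Y_0$ by an independent uniform variable on $[-\rho,\rho]$. Its density is at most $10$ times that of $N(B^*(X_0),\rho^2)$. The expectation above therefore grows by at most a factor $10$.

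The modified rule needs no true label at $X_0$. Running it once for each of the $d_1d_2$ possible positions gives an estimator with
$$\mathbb E\|\hat B-B^*\|_\Pi^2\le C\rho^2d^{1+\delta}/n.\tag{F.1}$$

**Step 2: making the noise Gaussian.** Let $\rho=d^\delta$ and $p=\lceil2A/\delta\rceil$. Let $\varphi$ be the density of $N(0,\rho^2)$, so that $\|\partial^l\varphi\|_1=O(\rho^{-l})$ for each fixed $l$. For a bounded vector $u=(1,u_1,\dots,u_{p-1})$, put
$$q_u=\sum_{l<p}u_l(-\partial)^l\varphi .$$

Define $u^*$ by the polynomial identity
$$\Big(\sum_{l<p}u^*_lz^l\Big)\Big(\sum_{l<p}\frac{\mathbb E\xi^l}{l!}z^l\Big)\equiv1\pmod{z^p}.$$
The moments of $\xi$ are bounded by Assumption 2.1(3), so $\|u^*\|_\infty\le C$. Taylor's formula in $L^1$ gives
$$\Big\|\mathbb E\,q_u(\cdot-\xi)-\sum_{l<p}\frac{\mathbb E\xi^l}{l!}(-\partial)^lq_u\Big\|_1\le\frac{\mathbb E|\xi|^p}{p!}\,\|\partial^pq_u\|_1=O(\rho^{-p}).$$
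Consequently,
$$\|\mathbb E\,q_u(\cdot-\xi)-\varphi\|_1=O(\rho^{-p})\qquad\text{whenever }\|u-u^*\|_\infty\le\rho^{-p}.$$

The function $q_u$ has integral $1$, but it may be negative. Clip the ratio $q_u/\varphi$ to $[0,2]$. This changes $q_u$ in $L^1$ by at most
$$\int|q_u/\varphi-1|^p\,\varphi=O(\rho^{-p}),$$
because $q_u(w)/\varphi(w)-1$ is $\rho^{-1}$ times a polynomial in $w/\rho$ of bounded degree and with bounded coefficients. Normalizing gives a probability density $\tilde q_u$, which can be sampled by rejection from $\varphi$.

Take a grid of mesh $\rho^{-p}$ in $\{1\}\times[-C,C]^{p-1}$. It has $J=d^{O(1)}$ points. For each grid point $u$, add independent draws from $\tilde q_u$ to the first $\lfloor n/2\rfloor$ responses, and run the estimator of Step 1.

For the grid point nearest to $u^*$, the modified sample is within total variation $O(n\rho^{-p})=O(1/n)$ of a sample with noise $N(0,\rho^2)$. By (F.1) and boundedness, that candidate has expected error at most $Cd^{1+3\delta}/n$.

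**Step 3: selection.** Output the candidate with the smallest squared loss on the remaining observations. For a fixed candidate $B$, put $\Delta=B(X)-B^*(X)$. Its excess loss $\Delta^2-2\xi\Delta$ has mean $R=\|B-B^*\|_\Pi^2$. For $l\ge2$, the $l$-th absolute moment of the excess loss is at most $l!\,C^lR$.

By Bernstein's inequality, the empirical excess loss is within $R/3+Cz/n$ of $R$ with probability at least $1-2e^{-z}$. Take a union bound over the candidates and integrate over $z$. This gives
$$\mathbb E\|\hat B-B^*\|_\Pi^2\le\frac{Cd^{1+3\delta}}n+\frac{C\log(2J)}n .$$
Replacing $\delta$ by $\delta/3$ and undoing the scaling proves the theorem. ∎
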